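# On the Completeness of Forward Communication for Multi-Layer SSMs

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L$-layer state-space model (SSM) gives an $L$-round forward communication protocol for every way of cutting its input into blocks. We ask whether this reduction has a converse: does every task with small streaming memory and cheap forward protocols have a small SSM? The answer is yes for one round and no for two. If a total function of $n$ tokens has one-round protocols with $B$-bit messages, then $\lceil\log n\rceil$ scalar layers of precision $2B$ compute it. In contrast, we construct an explicit total function that has an $O(\log n)$-bit streaming algorithm and, for every partition, a deterministic two-round protocol with $O(\log n)$-bit messages. Yet every randomized SSM for it, of depth $L$, state dimension $d$ and precision $p$, has $Ld^2p=n^{\Omega(1)}$. The same family separates $L$ from $L+1$ layers for every $L$, so two-round tasks already contain a full depth hierarchy. The proof hides intermediate results in the input, in a form that a small one-pass algorithm can check but cannot read. It also shows that composing $K$ functions with $L$ small layers takes exactly $\lfloor K/L\rfloor$ interleaved thought tokens.

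## 1 Introduction

State-space models such as S4 (Gu et al., 2022) and Mamba (Gu & Dao, 2024) have two attractive properties. They run as streaming algorithms with a small state. They also run in parallel, because the effect of a block of tokens on a layer is a single affine map.

Each property limits what an SSM can compute. The first rules out tasks that need large streaming memory. Zubić et al. (2026) turned the second into a depth lower bound. In their *forward communication model*, players hold consecutive blocks and send messages to later players in synchronous rounds, and one round simulates one layer. They deduced that composing $L+3$ functions on $N$ points with $L$ layers requires $d^2p=\Omega(N/L^3)$, although this task has small streaming memory.

They also showed that SSMs with input-interleaved chain-of-thought (CoT) are equivalent to streaming algorithms. For SSMs without such thoughts, their work gives two necessary conditions and no characterization. This suggests a question: *if a task has a small streaming algorithm, and a cheap forward protocol for every partition of its input, must it have a small SSM?* A positive answer would mean that memory and communication account for every lower bound in this model.

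**This work.** We answer the question for every number of rounds.

1. **One round is enough (Theorem 3).** One-round protocols with $B$-bit messages yield an SSM with $\lceil\log n\rceil$ layers, $d=1$ and $p=2B$.

2. **Two rounds are not enough (Theorems 1 and 2).** This is the main result. We define *watermarked function composition*, a total function with logarithmic streaming memory and logarithmic two-round protocols for all partitions. It also has polynomial-size constant-depth circuits. Nevertheless, SSMs for it need $Ld^2p=n^{\Omega(1)}$, even with dense transitions, arbitrary readouts, randomness and unlimited post-input CoT.

3. **A depth hierarchy inside two rounds (Corollary 1).** With $L$ tables, the task is solved by $L+1$ scalar layers of logarithmic precision, while $L$ layers need $d^2p=\Omega(N/L^3)$. This is the bound of Zubić et al., with the gap reduced from four layers to one, on a task where their reduction gives at most a logarithmic bound for $L\ge2$.

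4. **The exact number of thought tokens (Theorem 4).** For ordinary composition of a fixed number $K$ of functions, $L$ small layers need exactly $\lfloor K/L\rfloor$ interleaved thoughts. This answers Question Q6 of Zubić et al.

**Techniques.** After each table entry we insert a long bit string, a *watermark*, in which a sparse set of positions must agree with a pattern determined by the current pointer. A player holding a whole watermark decodes the pointer. A player holding no whole watermark has at most one table entry and announces it. Hence no partition is hard.

An SSM must build the affine summary of a block in one pass with little memory. We show that such an algorithm cannot distinguish watermarks from uniform bits unless it already knows the pointer. The pointer has $O(\log n)$ bits and the algorithm has $n^{\Omega(1)}$ bits, so the argument must allow memory far larger than the secret. We obtain this by combining a decomposition of Forbes & Kelley (2018) with hypercontractivity.

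**Organization.** Sections 2 and 3 cover related work and definitions. Section 4 gives the lower bound and Section 5 the upper bounds. Section 6 treats one-round protocols and Section 7 thought tokens. Section 8 discusses open problems. Proofs that are only sketched in the main text appear in full in Appendices A–C.

## 2 Related Work

**Memory and communication bounds.** The published unconditional bounds we know for SSMs with unrestricted transitions come from an information bottleneck between parts of the input. Examples are copying (Jelassi et al., 2024), multi-hop retrieval (Sanford et al., 2024) and composition (Zubić et al., 2025; 2026). Kozachinskiy et al. (2026) show that one table lookup takes two layers, even at infinite precision. Our layer-by-layer induction follows the usual pattern of pointer-chasing arguments (Nisan & Wigderson, 1993). The difference is that the communication problem underlying our task is easy.

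**Circuit and algebraic bounds.** Circuit simulations give conditional limits on SSMs (Merrill et al., 2024). They cannot exclude our task, which lies in $\mathsf{AC}^0$. Algebraic methods give unconditional limits for restricted transitions, such as diagonal ones (Sarrof et al., 2024; Shakerinava et al., 2026). We allow all affine transitions.

**Mergeable summaries.** Feldman et al. (2006) showed that deterministic streaming algorithms for total symmetric functions can be made mergeable. Merging along a tree is the standard route to logarithmic depth (Liu et al., 2023). Theorem 3 is a short adaptation of these ideas, included to locate the threshold.

**Pseudorandomness for small memory.** Lemma 2 belongs to the "bounded independence plus noise" line of Haramaty et al. (2018), and uses the decomposition in Proposition 6.1 of Forbes & Kelley (2018). Their error bound grows with the number of states, so the independence they need grows with the memory. For sparse patterns we need only constant independence. Applying hypercontractivity to the inputs that produce a given message is an idea used by Gavinsky et al. (2007). The principle that a weak signal forces large memory also appears in Garg et al. (2021). Our patterns come from the standard dual-BCH construction of bounded independence.

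## 3 Preliminaries

Logarithms are to base two. A *task* is a total function $F$ of $n$ tokens from finite alphabets. An *$m$-bit streaming algorithm* reads its input once, has at most $2^m$ states, and may use position-dependent transitions. The following models are those of Zubić et al. (2026).

**Definition 1 (Generalized SSM).** An $L$-layer SSM has fixed initial states, sets $y_{0,t}=\mathrm{emb}(x_t,t)$, and computes
$$h_{\ell,t}=A_{\ell,t}h_{\ell,t-1}+u_{\ell,t},\qquad y_{\ell,t}=\mathrm{out}_{\ell,t}(h_{\ell,t},y_{\ell-1,t}).$$
The $d\times d$ matrix $A_{\ell,t}$ and the vector $u_{\ell,t}$ are arbitrary functions of $\ell$, $t$ and $y_{\ell-1,t}$. Their entries, and those of the states, lie in a ring with at most $2^p$ elements. The embedding and readouts are arbitrary, and the answer is the last value of $y_{L,t}$. A randomized SSM is a distribution over such machines. It *solves* $F$ if it errs with probability at most $1/3$ on every input.

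**Remark 1 (Conventions).** Zubić et al. write $u_{\ell,t}=B_{\ell,t}y_{\ell-1,t}$, which is equivalent once $y$ has a constant coordinate. Definition 1 includes their ring model $\mathbb Z/2^p\mathbb Z$. It also includes exact $p$-bit fixed-point arithmetic at the cost of one bit, since distinct fixed-point numbers stay distinct modulo $2^p+1$. Our constructions use nonnegative integers without overflow and work in either setting. Updates that round the state are not affine and are not covered.

**Definition 2 (Thought tokens).** After any processed token, a policy may insert a thought token. The policy sees the layer states, the token just processed, the time $t$ and the input position. A thought is processed like an input token and advances $t$. The SSM *uses $T$ interleaved thoughts* if it always inserts at most $T$ thoughts before $x_n$. Any finite number of post-input thoughts may follow $x_n$.

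**Definition 3 (Forward communication).** The positions are partitioned into consecutive, possibly empty blocks, one per player. In each round, every player sends one $B$-bit message to all later players. The message depends on its block and on messages received in earlier rounds. After $R$ rounds, the last player outputs the answer. A task is *$(R,B)$-communicable* if every partition, into any number of blocks, has such a deterministic protocol.

The proof of Lemma 1 of Zubić et al. applies to every partition. It shows that a task computed by a deterministic $L$-layer SSM without interleaved thoughts is $(L,(d^2+d)p)$-communicable.

### 3.1 Watermarked function composition

Let $N\ge2$ be a power of two, and put
$$Q=N^2,\qquad W=2^{16}N^5,\qquad r=32(17+6\log N).$$
A *pointer* is an element of $Z=\{0,1\}^r$. Its first $\log N$ bits define its index $\mathrm{idx}(z)\in[N]$. The elements of $[N]\times[W]$ are called *cells*.

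**Lemma 1 (Patterns).** There is an explicit assignment of an address $a_z(c)\in[Q]$ and a sign $b_z(c)\in\{\pm1\}$ to each pointer $z$ and cell $c$ such that:

- **(P1)** For uniform $z$, the pairs $(a_z(c),b_z(c))$ are uniform and 32-wise independent.
- **(P2)** For all $z\ne z'$ and $j\in[N]$, some cell $c\in\{j\}\times[W]$ has $a_z(c)=a_{z'}(c)$ and $b_z(c)\ne b_{z'}(c)$.

The construction is in Appendix A.

**Definition 4 (The task $\mathrm{WC}_{N,K}$).** The input is a token $z_0\in Z$ followed by $K$ *tables* of $N$ rows each. Row $j$ of table $i$ consists of an *entry* $f_i(j)\in Z$ followed by a *watermark*. The watermark has $Q$ one-bit tokens, written $\pm1$, for each of the cells $(j,1),\dots,(j,W)$. Define
$$z_i=f_i(\mathrm{idx}(z_{i-1})),$$
and call this entry of table $i$ *live*. A *violation* is a token of table $i$, at address $a_{z_{i-1}}(c)$ of a cell $c$, that differs from $b_{z_{i-1}}(c)$. The output is $\bot$ if there is a violation and $\mathrm{idx}(z_K)$ otherwise.

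The input length is $n=1+KN(1+WQ)=\Theta(KN^8)$, and each token has $O(\log N)$ bits.

**Why watermarks?** The task has no promise, so any hint that helps the players must be verifiable by a streaming algorithm. A watermark is easy to verify against a known pointer. By (P2) it matches at most one pointer, and by (P1) that pointer will be hard to find in one pass.

## 4 A Lower Bound Beyond Communication

**Theorem 1.** Suppose that a randomized $L$-layer SSM solves $\mathrm{WC}_{N,K}$ using $T$ interleaved thoughts, where $L(T+1)\le K$. Then
$$d^2p\ \ge\ \frac{N}{64\,L\,K^2\,(T+1)^5}.$$

**Proof roadmap.** Lemma 2 shows that watermarks look uniform to a streaming algorithm that does not know the pointer. Lemma 3 concludes that such an algorithm learns almost nothing about the next pointer. We apply this to the algorithm that runs the lowest $\ell-1$ layers and multiplies together the affine maps of layer $\ell$. Each table then leaves one more layer ignorant of the pointer.

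### 4.1 Watermarks cannot be read in one pass

**Lemma 2.** Let $x$ consist of $M$ cells of $Q$ signs each. Suppose the pairs $(a_z(c),b_z(c))$ are uniform and $2k$-wise independent over a random $z$. Consider an $m$-bit streaming algorithm with $1\le m\le Q/4$. Let $\mu$ be the law of its final state on uniform $x$. Let $\mu_z$ be that law conditioned on $x_{c,a_z(c)}=b_z(c)$ for all $c$. Then, with $\rho=\sqrt{m/Q}$,
$$\mathbb E_z\,\mathrm{TV}(\mu_z,\mu)\le 2\rho+M\rho^k.$$

*Proof sketch.* Expand the density of the conditioned input as a polynomial. By hypercontractivity, any collection of its degree-$j$ terms with $j\le k$ changes the law of an $m$-bit state by at most $\rho^j$ on average. Terms of higher degree are grouped by their $k$-th cell. The rest of the stream cannot amplify the effect of such a group, and there are $M$ groups. See Appendix A. ∎

### 4.2 One table defeats one layer

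Let $\mathcal D$ be the input distribution in which $z_0$ and all entries are independent and uniform, and the watermarks are uniform subject to having no violation. Every $z_i$ is uniform under $\mathcal D$. Write $U$ for the uniform distribution on $Z$, and define
$$\mathrm{dep}(V;z)=\min_\nu\ \mathrm{TV}\big(\mathrm{law}(V,z),\ \nu\otimes U\big).$$
Applying a function to $V$ cannot increase this quantity. A guess of $\mathrm{idx}(z)$ made from $V$ is correct with probability at most $1/N+\mathrm{dep}(V;z)$.

**Lemma 3.** Under $\mathcal D$, let $X$ be the input preceding table $i$, and let $s$ be a function of $X$. For each value $\sigma$ of $s$, fix an $m$-bit streaming algorithm $\mathcal B_\sigma$, where $m\ge1$. Let $Y$ be the final state of $\mathcal B_s$ on table $i$. Then
$$\mathrm{dep}\big((X,Y);z_i\big)\le \mathrm{dep}(s;z_{i-1})+2\sqrt{m/N}.$$

*Proof sketch.* If $s$ is independent of $z_{i-1}$, Lemma 2 lets us replace the watermarks by uniform bits. Then $Y$ holds at most $m/N$ bits of information about the live entry on average. See Appendix A. ∎

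*Proof of Theorem 1.* Fix the randomness to obtain a deterministic machine $\mathcal M$ that succeeds with probability at least $2/3$ under $\mathcal D$. Give it an explicit counter of interleaved thoughts, so that $t$ is the input position plus the counter. Its answer, after any post-input thoughts, is a function of $x_n$ and of the counter and layer states just after $x_n$. Extend this function and the machine's other maps arbitrarily to unreachable configurations.

*A stretch without thoughts.* Assign each interleaved thought to the table, if any, that contains the preceding input token. For $0\le g\le T$, let group $g$ consist of tables $gL+1,\dots,gL+L$. On every input, some group receives no thought.

For $g,\tau\in\{0,\dots,T\}$, define a machine $\mathcal M_{g,\tau}$. On entering group $g$ it sets its counter to $\tau$, and it inserts no interleaved thought in that group. Elsewhere it follows $\mathcal M$, suppressing interleaved thoughts when the counter equals $T$. On every input, at least one of these $(T+1)^2$ machines has the same run as $\mathcal M$. We bound the success probability of each.

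*Induction over tables.* Fix $g$ and $\tau$, and put $m=3L(T+1)d^2p$. Let $s_{gL}$ be a constant, so that $\mathrm{dep}(s_{gL};z_{gL})=0$. For $i>gL$, let $s_i$ consist of the counter and the states of the lowest $\min\{i-gL,L\}$ layers, taken after table $i$ and its interleaved thoughts. Include the bit $x_n$ in $s_K$. We claim that
$$\mathrm{dep}(s_i;z_i)\le\mathrm{dep}(s_{i-1};z_{i-1})+2\sqrt{m/N}.\tag{1}$$

Suppose first that $i=gL+\ell$ with $1\le\ell\le L$. Let $\mathcal B_{s_{i-1}}$ run layers $1,\dots,\ell-1$ on table $i$, starting from their states in $s_{i-1}$. The counter is the constant $\tau$, so this determines every affine update of layer $\ell$. The algorithm maintains the composition of these updates and, if $i=K$, keeps $x_n$. It uses at most
$$(\ell-1)dp+(d^2+d)p+1\le m$$
bits. The state of layer $\ell$ before table $i$ is a function of $X$. Hence $s_i$ is a function of $(X,Y)$, and Lemma 3 gives (1).

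If $i>gL+L$, let $\mathcal B_{s_{i-1}}$ run the whole machine, including its interleaved thoughts. This takes at most $Ldp+\lceil\log(T+1)\rceil+1\le m$ bits, and (1) follows again.

*Conclusion.* The answer of $\mathcal M_{g,\tau}$ is a function of $s_K$. By (1), it is correct with probability at most $1/N+2K\sqrt{m/N}\le3K\sqrt{m/N}$. A union bound gives
$$\tfrac23\le 3K(T+1)^2\sqrt{m/N}.$$
Substituting $m$ yields $d^2p\ge 4N/\big(243\,LK^2(T+1)^5\big)$, which implies the theorem. ∎

## 5 Upper Bounds for the Same Task

**Theorem 2.** The task $\mathrm{WC}_{N,K}$ has the following properties.

- **(a)** It has a streaming algorithm with $O(\log N)$ bits.
- **(b)** It is $(2,O(\log N))$-communicable, and the second-round messages are single bits.
- **(c)** It has constant-depth Boolean circuits of size polynomial in $n$.
- **(d)** It is computed without thoughts by a deterministic $(K+1)$-layer SSM with $d=1$ and $p=O(\log n)$.

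*Proof sketch.* For (b), each player nominates at most one entry per table. If it holds a complete watermark, it decodes the pointer and nominates the live entry if it has it. Otherwise it nominates the only entry it may hold. Three nominations per player let all later players reconstruct their pointers, provided no violation has yet occurred. In the second round they report violations. Parts (a), (c) and (d) are direct constructions. See Appendix B. ∎

### 5.1 Separation and depth hierarchy

**Corollary 1.** Consider SSMs without interleaved thoughts. Each task below has an $O(\log n)$-bit streaming algorithm and is $(2,O(\log n))$-communicable.

- **(a)** For $K=\lfloor N^{1/3}\rfloor$, every SSM solving $\mathrm{WC}_{N,K}$ has $Ld^2p=\Omega(n^{1/25})$.
- **(b)** For every $L$, the task $\mathrm{WC}_{N,L}$ is solved by $L+1$ layers with $dp=O(\log n)$, while $L$ layers need $d^2p\ge N/(64L^3)$.

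*Proof.* In (a), either $L>K$, or Theorem 1 with $T=0$ gives $Ld^2p\ge N/(64K^2)$. In both cases $Ld^2p\ge N^{1/3}/64$, and $n=\Theta(N^{25/3})$. Part (b) combines Theorem 1 and Theorem 2(d) with $K=L$. ∎

## 6 One Round of Communication Yields an SSM

**Theorem 3.** Let $n\ge2$ and $B\ge1$, and let $F$ be $(1,B)$-communicable. For every integer $D\ge2$, a deterministic SSM with $\lceil\log_D n\rceil$ layers, $d=1$ and $p=DB$ computes $F$ without thoughts.

*Proof.* Call two contents of an interval $I$ *equivalent* if exchanging them never changes $F$, whatever the other tokens are. Give $I$ to the middle one of three players. Contents that produce the same message are equivalent, so there are at most $2^B$ classes. Number them from $0$. If $I$ is a concatenation of subintervals, their classes determine the class of $I$, because we can exchange the subintervals one at a time.

Partition the positions into level-$\ell$ intervals of length $D^\ell$, the last possibly shorter. The embedding outputs the class of each single token. Suppose layer $\ell-1$ outputs the class of each level-$(\ell-1)$ interval at that interval's last position.

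Layer $\ell$ uses $A=0$ at the first position of each level-$\ell$ interval and $A=1$ elsewhere. At the last position of child $e\in\{0,\dots,D-1\}$, it adds $2^{eB}$ times the child's class. At the end of the interval its state lists the classes of all children, and its readout outputs the class of the interval. The top layer obtains the class of the whole input, which determines $F$. ∎

**Corollary 2.** A symmetric task with an $m$-bit streaming algorithm is computed without thoughts by $\lceil\log n\rceil$ layers with $d=1$ and $p=2m$.

*Proof.* As in Feldman et al. (2006), move $I$ to the front of the input. Contents that lead to the same streaming state are equivalent, so there are at most $2^m$ classes. The proof of Theorem 3 uses only this bound. ∎

## 7 Chain-of-Thought: The Exact Number of Interleaved Tokens

In ordinary $K$-function composition, the input is $v_0\in[N]$ followed by the tables of $f_1,\dots,f_K:[N]\to[N]$. The answer is $v_K$, where $v_i=f_i(v_{i-1})$. Zubić et al. solve this with one thought per input token and ask how many are needed.

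**Theorem 4.** Fix $K\ge L\ge1$ and let $N$ grow. An $L$-layer SSM with $d=3$ and $p=O(\log N)$ computes $K$-function composition using $\lfloor K/L\rfloor$ interleaved thoughts. Every randomized $L$-layer SSM that solves it with fewer interleaved thoughts has $d^2p=\Omega(N)$.

*Proof sketch.* The layers follow the pointer through $L$ tables. The top layer emits the last value as a thought at the moment it appears, which restarts the bottom layer. The lower bound is the proof of Theorem 1 with the watermarks omitted. See Appendix C. ∎

## 8 Discussion

**Why the converse fails.** A player may reread its block, and can decode a watermark by trying each of the polynomially many pointers. An SSM must form its summary in one pass. With one round this causes no difficulty, because the summary can be taken to be an equivalence class, and classes can be merged. With two rounds, the first message can be a guess that the second round verifies, and useful guesses need not be mergeable.

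**Other scan architectures.** Theorem 1 uses affinity only to store a product of updates in few bits. Its proof applies to any layers with at most $2^b$ states whose updates lie in a monoid with at most $2^b$ elements, with $b$ in place of $d^2p$.

**Limitations.** Watermarked composition is designed to separate the two models, and its constants are large. The results concern expressiveness under exact arithmetic. The upper bounds use the unrestricted readouts of the generalized model.

### Open problems

- **Q1. The exponent.** We have not optimized the exponent $1/25$. How large can the SSM size of a two-round streaming task be?
- **Q2. A complete model.** Does a converse hold if the players must compute their messages by small streaming algorithms?
- **Q3. Independent tokens.** Our hard distribution is highly correlated. Does an average-case converse hold when the tokens are independent?

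## 9 Conclusion

Cheap one-round forward protocols yield small SSMs of logarithmic depth. From two rounds onward, cheap protocols and small streaming memory do not yield small SSMs, and two-round tasks already separate every depth from the next. Memory and communication therefore do not account for all the limitations of multi-layer SSMs.

## A Deferred Proofs for the Lower Bound

We use two standard results.

- **Weil's bound** (Lidl & Niederreiter, 1997, Theorem 5.38). Let $\chi$ be a nontrivial additive character of a finite field $\mathbb F$. If $G\in\mathbb F[c]$ has degree $e\ge1$ coprime to $|\mathbb F|$, then $\big|\sum_{c\in\mathbb F}\chi(G(c))\big|\le(e-1)\sqrt{|\mathbb F|}$.
- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). If a real function $g$ on the uniform Boolean cube has degree at most $j$, then $\|g\|_q\le(q-1)^{j/2}\|g\|_2$ for every $q\ge2$.

*Proof of Lemma 1.* Let $\mathbb F$ be the field of order $2NW=2^{17}N^6$, and identify $Z$ with $\mathbb F^{32}$. Choose an additive subgroup $H$ of order $W$. Identify the sets $\{j\}\times[W]$ with $N$ distinct cosets of $H$ other than $H$ itself, so that cells are distinct nonzero field elements. Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F\to\mathbb F_2^{\log Q}\times\mathbb F_2$. For $z=(\zeta_1,\dots,\zeta_{32})$, put
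$$G_z(c)=\sum_{i=1}^{32}\zeta_i\,c^{2i+1}.$$
The two components of $\pi(G_z(c))$ encode $a_z(c)$ and $b_z(c)$.

Take distinct cells $c_1,\dots,c_{32}$. The matrix $(c_j^{2i+1})_{j,i}$ is a Vandermonde matrix in the distinct elements $c_j^2$, with row $j$ scaled by $c_j^3\ne0$. It is invertible, which proves (P1).

For (P2), the polynomial $G=G_z-G_{z'}$ has odd degree between $3$ and $65$. So does $\lambda G(c)+\beta c$ for all $\lambda\ne0$ and all $\beta$. The indicator of a coset $C$ of $H$ is an average of functions $\pm\chi(\beta c)$. Weil's bound therefore gives
$$\Big|\sum_{c\in C}\chi(\lambda G(c))\Big|\le64\sqrt{|\mathbb F|}\qquad(\lambda\neq0).$$
Each nontrivial character of the range of $\pi$ pulls back to $\chi(\lambda\,\cdot)$ for some $\lambda\ne0$. By Fourier inversion, the number of $c\in C$ with $\pi(G(c))=(0,1)$ is at least
$$\frac{W}{2Q}-64\sqrt{|\mathbb F|}=2^{15}N^3-2^{14.5}N^3>0.$$
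At such a cell the two addresses agree and the two signs differ. ∎

*Proof of Lemma 2.* Number the cells $1,\dots,M$ in reading order. Expectations over $x$ are uniform. Put $\phi_c=b_z(c)\,x_{c,a_z(c)}$ and $\phi_S=\prod_{c\in S}\phi_c$. The conditioned input has density $\prod_c(1+\phi_c)$.

*Step 1: terms of one degree.* Let $1\le j\le k$. Let $\Phi=\sum_{S\in\mathcal S}\phi_S$, where $\mathcal S$ is any fixed family of $j$-element sets of cells. Let $(E_s)_s$ be a partition of the cube into at most $2^m$ events that do not depend on $z$. We show that
$$\mathbb E_z\sum_s\big|\mathbb E_x[1_{E_s}\Phi]\big|\le2\rho^j.\tag{2}$$

Fix an event $E$ of probability $\alpha$, and let $g$ be the degree-$j$ part of the Fourier expansion of $1_E$. Then
$$\mathbb E_x[1_E\Phi]=\sum_{S\in\mathcal S}\Big(\prod_{c\in S}b_z(c)\Big)\,\widehat{1_E}\big(\{(c,a_z(c)):c\in S\}\big).$$
Square this and average over $z$. The cross term for $S\ne S'$ involves at most $2k$ cells. A cell in $S\triangle S'$ contributes a uniform sign independent of all other factors, so the term vanishes. In the diagonal term for $S$, each of the $Q^j$ choices of addresses has probability $Q^{-j}$. Different choices of $S$ and addresses give different Fourier coefficients. Hence
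$$\mathbb E_z\big(\mathbb E_x[1_E\Phi]\big)^2\le Q^{-j}\|g\|_2^2.$$

Take $q=m+1$. Hölder's inequality and hypercontractivity give
$$\|g\|_2^2=\mathbb E_x[1_Eg]\le\alpha^{1-1/q}\|g\|_q\le\alpha^{1-1/q}m^{j/2}\|g\|_2.$$
Thus $\mathbb E_z|\mathbb E_x[1_E\Phi]|\le\rho^j\alpha^{1-1/q}$. By concavity, $\sum_s\Pr[E_s]^{1-1/q}\le2^{m/q}\le2$. This proves (2).

*Step 2: decomposing the density.* Let $\Phi_j$ be the sum of $\phi_S$ over all $j$-element sets $S$. Let $\Psi_t$ be the sum over all $k$-element sets with largest element $t$. Grouping the sets of size at least $k$ by their $k$-th smallest element gives
$$\prod_{c=1}^M(1+\phi_c)=1+\sum_{j=1}^{k-1}\Phi_j+\sum_{t=1}^M\Psi_t\prod_{c>t}(1+\phi_c).\tag{3}$$

Let $s_t$ be the algorithm's state after cell $t$. Multiply (3) by $1[s_M=y]$ and average over $x$. The left side becomes $\mu_z(y)$ and the constant term becomes $\mu(y)$. By (2), the term $\Phi_j$ contributes at most $2\rho^j$ to $\mathbb E_z\|\mu_z-\mu\|_1$.

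The function $\Psi_t$ depends only on cells up to $t$. The term indexed by $t$ therefore becomes
$$\sum_s\mathbb E_x\big[1[s_t=s]\,\Psi_t\big]\;\kappa_{z,t}(s,y),$$
where $\kappa_{z,t}(s,y)$ is the probability that the remaining conditioned cells take state $s$ to final state $y$. Since $\kappa_{z,t}\ge0$ and $\sum_y\kappa_{z,t}(s,y)=1$, the $\ell_1$ norm of this expression over $y$ is at most $\sum_s|\mathbb E_x[1[s_t=s]\Psi_t]|$. By (2), its average over $z$ is at most $2\rho^k$.

Summing and dividing by two gives $\mathbb E_z\mathrm{TV}(\mu_z,\mu)\le\sum_{j=1}^{k-1}\rho^j+M\rho^k$. The lemma follows because $\rho\le1/2$. ∎

*Proof of Lemma 3.* We may assume $m\le N/4$, since otherwise the bound exceeds one. In particular, $N\ge4$. Write $f=f_i$ and fix a value $\sigma$ of $s$. Let $Y^0$ be the final state of $\mathcal B_\sigma$ on a table with entries $f$ and independent uniform watermarks, and let $\nu_\sigma$ be its law. For $z\in Z$, let $Y^z$ be the final state when the watermarks are conditioned to match $z$. Define
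$$\varepsilon(\sigma,z)=\mathrm{TV}\big(\mathrm{law}(Y^z,f(\mathrm{idx}\,z)),\ \nu_\sigma\otimes U\big).$$
We bound its average over uniform $z$ in two steps.

First, for each fixed $f$, the algorithm is an $m$-bit streaming algorithm on $M=NW=2^{16}N^6$ cells. Apply Lemma 2 with $k=16$ and $\rho=\sqrt m/N\le1/(2\sqrt N)$, and average over $f$:
$$\mathbb E_z\,\mathrm{TV}\big(\mathrm{law}(Y^z,f),\mathrm{law}(Y^0,f)\big)\le\frac{2\sqrt m}{N}+\frac1{N^2}\le\frac98\sqrt{\frac mN}.$$

Second, the entries are independent, so $\sum_jI(f(j);Y^0)\le H(Y^0)\le m$. The index of a uniform $z$ is uniform in $[N]$. Pinsker's and Jensen's inequalities give
$$\mathbb E_z\,\mathrm{TV}\big(\mathrm{law}(Y^0,f(\mathrm{idx}\,z)),\ \nu_\sigma\otimes U\big)\le\sqrt{\frac{m\ln2}{2N}}.$$
Together these show that $\mathbb E_z\,\varepsilon(\sigma,z)\le2\sqrt{m/N}$ for every $\sigma$.

Given $X$, the law of table $i$ depends only on $z_{i-1}$. Compare $(X,Y,z_i)$ with the triple obtained by sampling $X$, then $Y\sim\nu_s$, and then an independent uniform pointer. Their total variation distance is $\mathbb E\,\varepsilon(s,z_{i-1})$. Since $0\le\varepsilon\le1$, this is at most
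$$\mathrm{dep}(s;z_{i-1})+\max_\sigma\mathbb E_z\,\varepsilon(\sigma,z).$$
In the second triple the pointer is uniform and independent of $(X,Y)$, so the lemma follows. ∎

## B Deferred Proofs for the Upper Bounds

*Proof of Theorem 2.*

**(a)** During table $i$, store $z_{i-1}$, the live entry once it has appeared, and a violation flag. This takes $2r+1$ bits.

**(b)** Fix a partition.

*Round one.* For each table $i$ that its block meets, a player nominates at most one entry.

- If the block contains a complete watermark of table $i$, take the first one. By (P2), it matches at most one pointer $z$. If it matches $z$ and the entry $f_i(\mathrm{idx}\,z)$ lies in the block, nominate that entry.
- Otherwise the block contains at most one entry of table $i$, since a complete watermark separates any two entries. Nominate that entry if there is one.

A block without violations thus nominates every live entry that it contains. Each player sends the row numbers and values of its nominations for the first table and the last two tables that it meets. The holder of $z_0$ also sends $z_0$. Each message has $O(\log N)$ bits.

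*Reconstruction.* Consider a player whose block starts in table $i$, and suppose no earlier block has a violation. An empty block is taken to start at the next position, with $i=K+1$ at the end of the input. Blocks at the very beginning need no reconstruction. We show that the player can recover the state of algorithm (a) at the start of its block.

Call a table $h<i$ *exposed* if every block that meets it has it as its first table or as one of its last two. All nominations for an exposed table have been sent. We show by induction on $h$ that the player can recover $z_h$ whenever $h=0$ or table $h$ is exposed. The case $h=0$ is immediate.

If table $h$ lies inside one block, its only nomination is the live entry $z_h$. Otherwise, the block containing the first token of table $h$ ends inside table $h$. Then either $h=1$, or every block meeting table $h-1$ ends in table $h-1$ or $h$, so that table $h-1$ is exposed. By induction the player knows $z_{h-1}$. It reads $z_h$ from the nomination in row $\mathrm{idx}(z_{h-1})$.

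If $i>1$, every block meeting table $i-1$ ends in table $i-1$ or $i$, so table $i-1$ is exposed. The player therefore knows $z_{i-1}$. If the live entry of table $i$ precedes the player's block, then its holder ends in table $i$ and has sent it. This completes the reconstruction.

*Round two.* Every player attempts the reconstruction and runs algorithm (a) on its block. It sends one bit, reporting whether the reconstruction failed or it found a violation. The last player outputs $\bot$ if any player, including itself, makes such a report.

If the input has a violation, the first player holding one reconstructs correctly and reports it. If the input has none, all players reconstruct correctly, nobody reports, and the last player outputs $\mathrm{idx}(z_K)$.

**(c)** Let $C_{i,z}$ state that all watermarks of table $i$ match $z$. This is a conjunction of literals, and by (P2) it holds for at most one $z$ per table. The input has no violation exactly when
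$$\bigvee_z\big([z_0=z]\wedge C_{1,z}\big)\ \wedge\ \bigwedge_{i<K}\ \bigvee_{z,z'}\big(C_{i,z}\wedge[f_i(\mathrm{idx}\,z)=z']\wedge C_{i+1,z'}\big).$$
In that case, $z_K=z'$ exactly when $\bigvee_z\big(C_{K,z}\wedge[f_K(\mathrm{idx}\,z)=z']\big)$ holds. Since $|Z|=N^{O(1)}$, these formulas give circuits of constant depth and polynomial size.

**(d)** We add a violation counter to the construction of Zubić et al. (2026, Theorem 3). Regard pointers as integers below $2^r$. Layer 1 loads and keeps $z_0$, and all other layers start at zero. During table $i$, layer $i$ holds $z_{i-1}$, and its readout marks the live entry and every violation. Readouts pass the input token and all marks upward.

Layer $i+1$ adds the live entry of table $i$ to its state. Layer $K+1$ also adds $2^r$ for each violation. Its final state is $z_K+2^rv$, where $v<n$ is the number of violations. This determines the output and fits in $r+\lceil\log n\rceil$ bits. ∎

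## C Deferred Proof for the CoT Result

*Proof of Theorem 4.*

*Upper bound.* Layer 1 stores a count of input tokens, a pointer and a phase number. The first token sets the pointer to $v_0$ and the phase to $0$. Readouts pass the count and the current token upward, so all layers know the input position despite the thoughts. A thought carries a pair $(v,g)$, which overwrites the pointer and phase of layer 1 and changes no other state.

Consider table $gL+\ell$, where $1\le\ell\le L$. At its start, layer $\ell$ holds $v_{gL+\ell-1}$. Its readout marks the entry in that row, whose value is $v_{gL+\ell}$. Layer 1 marks an entry of this table only while its phase is $g$, which prevents a second mark when $L=1$.

If $\ell<L$, layer $\ell+1$ overwrites its state with the marked value. If $\ell=L$, the policy immediately emits the thought $(v_{gL+L},g+1)$. In either case the invariant holds for the next table.

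One thought is emitted for each positive multiple of $L$ up to $K$. At the end, layer $(K\bmod L)+1$ holds $v_K$, and the readouts pass it to the output. All updates are affine, and all stored integers are at most $1+KN$.

*Lower bound.* If $T<\lfloor K/L\rfloor$, then $L(T+1)\le K$. Take $Z=[N]$, let $\mathrm{idx}$ be the identity, and omit the watermarks. Lemma 3 still holds, for every $N$, because the first of its two steps is no longer needed.

The proof of Theorem 1 then applies with one change: the last token has $\lceil\log N\rceil$ bits. It gives
$$3L(T+1)d^2p+\lceil\log N\rceil\ \ge\ \frac{4N}{81K^2(T+1)^4}.$$
For fixed $K$, this implies $d^2p=\Omega(N)$. ∎
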